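# Coordinate-Wise Step Sizes Provably Terminate Gradient Descent at a Sharp, Dimension-Free Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Learn to Optimize (L2O) models that output one step size per coordinate are unrolled for a fixed number of steps, and a recent analysis gives conditions under which their training loss tends to zero. We ask how many steps are needed before zero loss is within the model's reach. Consider Gaussian least squares with limiting condition number $\kappa$, and step sizes within a factor $1\pm\epsilon$ of the standard step of Gradient Descent (GD). We prove that the least number of steps that solves the problem exactly is
$$(1+o(1))\,\frac{\pi^2}{2}\cdot\frac{\kappa-1-\ln\kappa}{\epsilon^2},$$
as the dimension grows and then $\epsilon\to0$. This horizon does not depend on the dimension, whereas scalar step sizes of any magnitude need as many steps as there are equations. We also determine the exponential order of the best loss at shorter horizons. For the worst right-hand side and $\kappa\ge10$, the horizon is $\Theta(\kappa/\epsilon^2)$ for every $\epsilon\le1$.

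## 1 Introduction

Unrolled L2O keeps the form of a classical algorithm and lets a neural network (NN) choose its hyperparameters. In Math-L2O [2], a shared NN reads each coordinate of the iterate and of the gradient and returns a step size for that coordinate. Song, Lin and Xu [1] study this model on $\beta$-smooth least squares. They confine the step sizes to $(0,2/\beta)$ and initialize them at $1/\beta$. Their Theorem 4.3 states conditions on a wide NN under which, for a fixed horizon $T$, the training loss converges linearly to zero.

That conclusion presupposes that $T$ bounded coordinate-wise steps can solve the training problems to arbitrary accuracy. In ordinary regression, width alone makes zero loss attainable. Here the NN acts only through its step sizes, so attainability is a question about $T$. We call the least sufficient $T$ the *interpolation horizon*.

Earlier results cover two extremes. Fahy, Golbabaee and Ehrhardt [3, Proposition 3.1] observe that one step generically suffices if the coordinate-wise step sizes may have any sign and magnitude. With scalar step sizes, as in deep-unfolded GD [4], exact termination takes one step per distinct eigenvalue. The same holds for conjugate gradients, which Mudrik, Kaminer and Khargonekar [5] recover as a minimum-time control. Superlinear convergence on quadratics is also known when a full preconditioner is learned online [6], but there the preconditioner may move far from the identity. To our knowledge, no dimension-free termination result was known for bounded coordinate-wise step sizes.

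Two difficulties arise. First, a step close to $1/\beta$ can annihilate the gradient only if the gradient lies near the top of the Hessian's spectrum, while GD drives it to the bottom. Second, a diagonal perturbation leaks into all eigendirections, and what leaks into the slow ones soon dominates.

We move a narrow packet of eigenvectors up the spectrum and cancel the leakage exactly. Passing a solution to ever faster modes is the idea behind the counterexamples of Pliś and Miller to unique continuation [7, 8]; see also [9]. Our lower bounds adapt the frequency-function method of Agmon and Nirenberg [10], with Huber's location estimator [11] as the frequency. The cancellation uses Lyapunov–Perron sums and Nadler's iteration [12]. Estimates like our Lemma 4.1 are familiar from phase retrieval [13]. Our contributions are the following.

1. We prove a lower bound on the horizon for every instance, whatever the NN and its training (Proposition 3.1).
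2. For Gaussian data, we find the horizon with its sharp constant, and the optimal loss before it (Theorem 4.4).
3. We find the order of the horizon for the worst right-hand side, including on the full range $(0,2/\beta)$ (Theorem 4.5).
4. We show that the architecture of [1] realizes these bounds with width linear in the dimension (Proposition 5.3).

These results determine the best that training can attain. We do not prove that gradient-based training attains it.

## 2 Preliminary

This section defines the horizon and rewrites the iteration as a control system.

### 2.1 Definitions

Let $M\in\mathbb R^{b\times d}$ have rank $b<d$, let $y\ne0$, and let $\beta\ge\|M\|^2$. For $f(x)=\frac12\|Mx-y\|^2$, consider
$$x_0=0,\qquad x_t=x_{t-1}-\tfrac1\beta P_t\odot\nabla f(x_{t-1}).\tag{1}$$
In [1], $P_{t,i}$ is twice the sigmoid of a bias-free ReLU network evaluated at $(x_{t-1,i},\nabla_if(x_{t-1}))$.

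**Interpolation horizon.** For $\epsilon\in(0,1]$, an *$\epsilon$-schedule* is a sequence with $P_t\in[1-\epsilon,1+\epsilon]^d$. Every such network generates a $1$-schedule. Define
$$F_\epsilon(T)=\min_{\epsilon\text{-schedules}}\frac{f(x_T)}{f(x_0)},\qquad T_\epsilon=\inf\{T:F_\epsilon(T)=0\}.$$

**Gaussian model.** The entries of $M$ are independent standard Gaussians, $d\to\infty$, and $b/d\to\gamma\in(0,1)$. The number $\beta$ does not depend on $y$, and $\beta/\|M\|^2\to1$ in probability. "With high probability" (w.h.p.) refers to this limit, with all other parameters fixed. Put
$$\kappa=\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^2,\qquad \mu=\frac1\kappa,\qquad\theta=\frac2\pi .$$

### 2.2 Step Sizes as Controls

Let $H=M^\top M/\beta$ and $A=I-H$, and let $E$ be the range of $H$. On $E$, the matrix $H$ has eigenvalues $0<h_1\le\dots\le h_b\le1$, orthonormal eigenvectors $v_j$, and an inverse $H^{-1}$. The *window* $V(\lambda,w)$ is the span of the $v_j$ with $|h_j-\lambda|\le w$. Absolute values of vectors and inequalities between them are entrywise.

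Set $g_t=\nabla f(x_t)/\beta\in E$ and $e_t=(P_t-\mathbf 1)\odot g_{t-1}$. The gradient sequences of $\epsilon$-schedules are exactly the solutions of
$$g_t=Ag_{t-1}-He_t,\qquad |e_t|\le\epsilon|g_{t-1}|.\tag{2}$$
Since $f(x_t)=\frac\beta2\langle g_t,H^{-1}g_t\rangle$, the ratio $f(x_T)/f(x_0)$ is within a factor $1/h_1$ of $\|g_T\|^2/\|g_0\|^2$.

## 3 Horizon Analysis Framework

We first show that short horizons always leave a positive loss. We then introduce the reference trajectories used for the upper bounds.

### 3.1 Limitations of a Fixed Horizon

**Proposition 3.1.** *Let $x^*$ be the minimum-norm solution of $Mx=y$. For every instance and every $\epsilon\in(0,1]$,*
$$T_\epsilon>\frac1{4\epsilon^2}\Big(\frac{\beta\|x^*\|^2}{\|y\|^2}-9\Big).$$

The proof is in Appendix A.1. For horizons below this bound with $\epsilon=1$, no width, initialization or learning rate can drive the training loss to zero.

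### 3.2 Aligning a Schedule to a Spectral Chain

We measure the spread of $u\in E$ around $\lambda$ by $\omega_\lambda(u)=\|(I-\lambda H^{-1})u\|$. Note that $\|(H-\lambda)u\|\le\omega_\lambda(u)$.

**Definition 3.2.** A *$\delta$-chain* of length $T$ consists of unit vectors $u_0,\dots,u_T\in E$ and centers $0<\lambda_1\le\dots\le\lambda_T\le1$ such that $\lambda_{t+1}-\lambda_t\le\delta$, $\omega_{\lambda_t}(u_{t-1})\le\delta$, and
$$\big\|(I-\lambda_tH^{-1})u_{t-1}+(1-\lambda_t)H^{-1}(u_t-u_{t-1})\big\|\le\delta.\tag{3}$$
It is *complete* if $\lambda_T=1$ and all earlier centers are below $1$. We write $m_t=\prod_{r\le t}(1-\lambda_r)$.

Inequality (3) says that $\bar g_t=m_tu_t$ obeys
$$\bar g_t=A\bar g_{t-1}-H\bar e_t,\qquad \|\bar e_t\|\le\delta m_{t-1},\tag{4}$$
for some $\bar e_t\in E$. A complete chain ends at $\bar g_T=0$. However, its controls are bounded only in norm, whereas (2) requires an entrywise bound.

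## 4 Sharp Interpolation Horizon

We state three lemmas and then the main theorems, all for Gaussian $M$. Their proofs are in Appendix A.

### 4.1 Bound the Spectral Motion of the Gradient

The first lemma quantifies the difference between entrywise and Euclidean controls.

**Lemma 4.1.** *For every $\eta>0$ there is $w_\eta\in(0,1)$, independent of $\gamma$, such that w.h.p., for all $\lambda$ and all $u,v\in V(\lambda,w_\eta)$,*
$$(\theta-\eta)\|u\|\|v\|\le\langle|u|,|v|\rangle\le(\theta+\eta)\|u\|\|v\|+|\langle u,v\rangle|.\tag{5}$$

Given $w\in(0,1)$, let $\phi(s)=\max(-w^2,\min(w^2,s))$. For $g\in E\setminus\{0\}$, define
$$Q_g(\lambda)=\frac{\langle\phi(H-\lambda)g,g\rangle}{\|g\|^2},\qquad \ell(g)=\min\{\lambda:Q_g(\lambda)\le0\}.$$
The function $Q_g$ is nonincreasing and $1$-Lipschitz. Moreover, $Q_g(\ell(g))=0$ and $\ell(g)\ge h_1$. The second lemma bounds the speed of $\ell(g)$ in terms of
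$$\Gamma(\lambda)=\frac{\theta^2}{2}\cdot\frac{\lambda^2}{1-\lambda}.$$

**Lemma 4.2.** *Let $0<\chi<\zeta<1$. There are $w\in(0,\chi/3]$ and $c_1,\epsilon_1>0$ such that the following holds w.h.p. If $\epsilon\le\epsilon_1$ and $\lambda=\ell(g)\le1-\zeta$, then every step $g\mapsto g^+$ of (2) satisfies one of:*

*(a) $\|g^+\|\ge(1-\lambda-\chi)\|g\|$ and $\ell(g^+)\le\lambda+\epsilon^2(\Gamma(\lambda)+\chi)$;*

*(b) $\|g^+\|\ge c_1\|g\|$ and $\ell(g^+)\le\lambda-c_1$.*

The third lemma converts a chain into a schedule without losing exact termination.

**Lemma 4.3.** *Let $\eta\in(0,1/10]$ and assume (5). There is $\epsilon_0>0$, depending only on $\eta$, with the following property. Let $\epsilon\le\epsilon_0$ and $\delta=(\theta-4\eta)\epsilon$. For every complete $\delta$-chain with $\lambda_1\le h_1+w_\eta/4$, system (2) has a solution with $g_0=u_0$ and $\|g_t\|\le2m_t$ for all $t\le T$. In particular, $g_T=0$.*

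### 4.2 Horizon and Optimal Loss

Let $\Lambda$ solve $\Lambda'=\Gamma(\Lambda)$ with $\Lambda(0)=\mu$. It reaches $1$ at time
$$\tau_*=\int_\mu^1\frac{d\lambda}{\Gamma(\lambda)}=\frac{\pi^2}{2}(\kappa-1-\ln\kappa).$$
Write $Z_\epsilon\rightsquigarrow z$ if, for every $\chi>0$ and every sufficiently small fixed $\epsilon$, we have $|Z_\epsilon-z|\le\chi$ w.h.p.

**Theorem 4.4.** *Let $y$ be standard Gaussian and independent of $M$. Then*
$$\epsilon^2T_\epsilon\rightsquigarrow\frac{\pi^2}{2}(\kappa-1-\ln\kappa).$$
*Moreover, for every $\tau\in(0,\tau_*)$,*
$$\epsilon^2\ln F_\epsilon\big(\lfloor\tau/\epsilon^2\rfloor\big)\rightsquigarrow2\int_0^\tau\ln(1-\Lambda(s))\,ds.$$

For GD, the corresponding exponent is $2\tau\ln(1-\mu)$. The best schedule thus behaves like GD on a problem whose condition number $1/\Lambda$ falls from $\kappa$ to $1$.

The next theorem does not require $\epsilon$ to be small.

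**Theorem 4.5.** *There is a universal constant $C$ such that, for every $\kappa\ge10$ and $\epsilon\in(0,1]$, w.h.p.*
$$\frac{\kappa}{50\epsilon^2}\le\sup_{y\ne0}T_\epsilon\le\frac{C\kappa}{\epsilon^2}.$$

### 4.3 Analysis of the Step-Size Range

*Scalar step sizes.* These give $g_T=p(H)g_0$ for a polynomial $p$ of degree at most $T$ with $p(0)=1$. For Gaussian data, the $h_j$ are distinct and all $\langle g_0,v_j\rangle\ne0$ almost surely. Termination then requires $T\ge b$.

*Step sizes below $1/\beta$.* If $P_t\in[0,1)^d$, then $I-H\operatorname{diag}(P_t)$ is invertible and termination is impossible. The initialization $P_t=\mathbf 1$ of [1] therefore sits at the threshold.

*Order of the limits.* Suppose the spectrum has a gap $(h_-,h_+)$ longer than $3\epsilon$. Suppose also that the part of $g$ below the gap has norm $a>0$ and the part above has norm at most $a$. After one step, the first norm is at least $(1-h_--\sqrt2\epsilon)a$. This exceeds $(1-h_++\sqrt2\epsilon)a$, which bounds the second. The condition therefore persists, and $g$ never vanishes. Small perturbations succeed because the gaps close as $d\to\infty$.

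## 5 Deterministic Construction

This section builds the chains and then realizes the schedules by an NN. The proofs are in Appendix B.

### 5.1 Chains for Alignment

The first construction has the right order, uniformly in $\kappa$.

**Lemma 5.1.** *Fix $\delta\in(0,1]$. The following holds w.h.p. Let $\min(\mu,h_1)\le\lambda\le\lambda'\le1$, and let $u,u'\in E$ be unit vectors with $\omega_\lambda(u),\omega_{\lambda'}(u')\le0.6\delta$. Then there is a $\delta$-chain from $u$ to one of $\pm u'$, with first center $\lambda$, last center $\lambda'$, and length at most*
$$300\Big[\frac1{\delta^2}\Big(\frac1\lambda-\frac1{\lambda'}\Big)+\frac1{\lambda\delta}\Big].$$

To complete a chain, we take $\lambda'=1$ and $u'=v_b$, and stop at the first center equal to $1$. The second construction attains the sharp speed.

**Lemma 5.2.** *Fix $\eta\in(0,1/10]$ and $\zeta\in(0,(1-\mu)/2)$. Put $\sigma=(1-\eta)\delta/2$ and*
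$$\lambda_1=\mu+\zeta,\qquad\lambda_{t+1}=\lambda_t\exp\Big(\frac{2\sigma^2\lambda_t}{1-\lambda_t}\Big).$$
*Let $n$ be the first index with $\lambda_{n+1}\ge1-\zeta$. For every sufficiently small $\delta$, w.h.p. there is a $\delta$-chain with centers $\lambda_1,\dots,\lambda_n$ and $\omega_{\lambda_1}(u_0),\omega_{\lambda_{n+1}}(u_n)\le0.6\delta$.*

### 5.2 Realization by Math-L2O

**Proposition 5.3.** *Suppose that no two columns of $M$ are parallel and that no column is an eigenvector of $MM^\top$. For almost every $y$, every $\epsilon$-schedule of length $T$ with $P_1=\mathbf 1$ is a limit of $\epsilon$-schedules generated by bias-free ReLU networks with one hidden layer of width $3dT$.*

The hypothesis holds almost surely for Gaussian $M$ with $b\ge2$. Our lower bounds cover all schedules, and the schedules in our upper bounds begin with a GD step. Hence Theorem 4.4 also describes the infimum of the training loss over networks whose outputs along the trajectory lie in $[1-\epsilon,1+\epsilon]$.

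For a fixed number $N$ of problems, concatenated block-diagonally as in [1], the schedules decouple and the hypothesis still holds. The asymptotic horizon is unchanged, and width $3NdT$ suffices.

## 6 Conclusion

Whether a coordinate-wise L2O model can fit its training problems depends on how long it is unrolled. On Gaussian least squares, arbitrarily small departures from GD give exact termination in a dimension-free number of steps. We determined that number asymptotically, together with the best loss before termination.

## References

1. Q. Song, W. Lin, H. Xu. Learning provably improves the convergence of gradient descent. NeurIPS 2025; arXiv:2501.18092.
2. J. Liu, X. Chen, Z. Wang, W. Yin, H. Cai. Towards constituting mathematical structures for learning to optimize. ICML 2023.
3. P. Fahy, M. Golbabaee, M. J. Ehrhardt. Greedy learning to optimize with convergence guarantees. arXiv:2406.00260.
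4. S. Takabe, T. Wadayama. Convergence acceleration via Chebyshev step: plausible interpretation of deep-unfolded gradient descent. arXiv:2010.13335.
5. L. Mudrik, I. Kaminer, P. P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915.
6. W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. arXiv:2411.01803.
7. A. Pliś. On non-uniqueness in Cauchy problem for an elliptic second order differential equation. Bull. Acad. Polon. Sci., 1963.
8. K. Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. Arch. Rational Mech. Anal., 1974.
9. S. Krymskii, A. Logunov, F. Pagano. Eigenfunctions with double exponential rate of localization. arXiv:2501.15354.
10. S. Agmon, L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. Comm. Pure Appl. Math., 1967.
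11. P. J. Huber. Robust estimation of a location parameter. Ann. Math. Statist., 1964.
12. S. B. Nadler. Multi-valued contraction mappings. Pacific J. Math., 1969.
13. Y. C. Eldar, S. Mendelson. Phase retrieval: stability and recovery guarantees. Appl. Comput. Harmon. Anal., 2014.
14. Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
15. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

### A.1 Tools

We use the Marchenko–Pastur and Bai–Yin theorems [14] in the following form. In probability, $h_1\to\mu$, $h_b\to1$, and the measure with mass $1/d$ at each $h_j$ converges weakly to the density
$$\frac{(1+\sqrt\gamma)^2}{2\pi h}\sqrt{(1-h)(h-\mu)},\qquad h\in[\mu,1].\tag{6}$$
In particular, $\max_j(h_{j+1}-h_j)\to0$. By rotation invariance, the eigenvectors with any fixed set of indices span a uniformly distributed subspace.

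**Proof of Lemma 4.1.** Let $G$ be a $d\times n$ Gaussian matrix with $n\le3cd$. For unit vectors $p,q$ with inner product $r$, the variable $S(p,q)=d^{-1}\langle|Gp|,|Gq|\rangle$ has mean
$$\theta\big(\sqrt{1-r^2}+r\arcsin r\big)\in[\theta,\theta+|r|].$$
It is an average of $d$ independent, uniformly subexponential variables. By Bernstein's inequality [15], a deviation larger than $\eta'\in(0,1)$ has probability at most $2\exp(-c'\eta'^2d)$, with $c'$ universal.

Take $c$ small in terms of $\eta'$. A union bound then covers all pairs from an $\eta'$-net of the sphere of size at most $(3/\eta')^n$. Also, w.h.p. the singular values of $G/\sqrt d$ lie in $[1-\eta',1+\eta']$ [15]. On that event, $S$ and its mean are $4$-Lipschitz in each argument, and $G/\sqrt d$ preserves inner products of unit vectors up to $3\eta'$. For $\eta'$ a small multiple of $\eta$, this proves (5) on the range of $G$, which is a uniformly distributed subspace.

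Split the indices into consecutive groups of size $\lceil cd\rceil$. W.h.p., (5) holds on the eigenspace of each of the boundedly many unions of at most two adjacent groups. The density (6) is at most $h^{-1/2}$, so every interval of length $2w$ has mass at most $2\sqrt{2w}$. Choose $w_\eta$ to make this less than $c/2$. Then w.h.p. every window lies in one of those eigenspaces. ∎

**Lemma A.1.** *(i) For $w\in(0,1)$ there is $c_w>0$ such that, for every $\kappa\ge10$, w.h.p. the projector onto $\operatorname{span}\{v_j:h_j\le h_1+w/8\}$ has all diagonal entries at least $c_w$.*

*(ii) For Gaussian $y$ and fixed $t\ge1$, there is $c>0$ such that w.h.p. $\|A^tg_0\|\ge c\|g_0\|$ and $\|(H-\mu)A^tg_0\|\le\|A^tg_0\|/t$.*

*Proof.* (i) By (6), the mass of $[\mu,\mu+w/9]$ is at least some $3c_w>0$, uniformly in $\mu\le1/10$. So the span contains the first $\lceil2c_wd\rceil$ eigenvectors w.h.p. Each diagonal entry of their projector is a Beta variable with mean at least $2c_w$. It falls below $c_w$ with probability $e^{-\Omega(d)}$, and a union bound finishes the proof.

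(ii) The numbers $\langle g_0,v_j\rangle^2$ are proportional to $h_j$ times independent $\chi^2_1$ variables. Hence $\|A^tg_0\|/\|g_0\|$ has a positive limit. The normalized spectral measure of $A^tg_0$ converges to the law of $\mu+(1-\mu)B$, where $B\sim\mathrm{Beta}(\frac32,2t+\frac32)$. Finally, $\mathbb EB^2=\frac{15/4}{(2t+3)(2t+4)}<t^{-2}$. ∎

Let $R(z)=\langle Hz,z\rangle/\|z\|^2$. In terms of $z=H^{-1}g$, a step of (2) reads $z^+=Az-\Pi_Ee$, where $\Pi_E$ projects onto $E$.

**Lemma A.2.** *If $\|z\|=1$, $r=R(z)$ and $s=(H-r)z$, then*
$$\langle(H-r)z^+,z^+\rangle\le(1-r)(\|e\|^2-\|s\|^2).$$

*Proof.* Write $z^+=(1-r)z-q$ with $q=s+\Pi_Ee$. Since $s\perp z$, the left side equals $-2(1-r)\langle s,q\rangle+\langle(H-r)q,q\rangle$. As $H\preceq I$, this is at most $(1-r)(\|q-s\|^2-\|s\|^2)$. ∎

**Proof of Proposition 3.1.** In Lemma A.2, we have $\|e\|^2\le\epsilon^2\|Hz\|^2$ and $\|Hz\|^2=r^2+\|s\|^2\le r$. Thus the right side of the lemma is at most $\epsilon^2r^2$. If $r\le1/9$, then
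$$\|z^+\|\ge\langle z^+,z\rangle\ge1-r-\sqrt r\ge5/9.$$
So $z^+\ne0$ and $R(z^+)\le r+4\epsilon^2r^2$, which gives $1/R(z^+)\ge1/r-4\epsilon^2$. Since $z_0=-x^*$, we have $1/R(z_0)=\beta\|x^*\|^2/\|y\|^2$. By induction, $z_T\ne0$ whenever $1/R(z_0)-4\epsilon^2T\ge9$. ∎

### A.2 Proof of Lemma 4.2

**Step 1: Choose the parameters.** For $\lambda\in[0,1-\zeta]$, put
$$\rho=1-\lambda,\qquad B=\lambda\rho(\theta+\eta)+w,\qquad\Theta=\frac{B^2}{2(\rho-w)}+\frac w{\rho-w}+w^2.$$
As $\eta,w\to0$, we have $\Theta\to\rho^2\Gamma(\lambda)$ uniformly. Fix $\eta$ and $w\le\min(w_\eta,\chi/3,\zeta/6)$ so that, for all these $\lambda$,
$$\Theta\le(\rho-3w)^2(\Gamma(\lambda)+\chi).\tag{7}$$
We work on the event (5).

**Step 2: Bound one step.** Let $\|g\|=1$, $\lambda=\ell(g)$, $X=H-\lambda$ and $\Phi=\phi(X)$. Then $\langle\Phi g,g\rangle=0$. Split $g=g'+g''$, where $g'$ is the projection onto $V(\lambda,w)$. Define $p,q\in[0,1]$ by
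$$p^2=\langle X\Phi g',g'\rangle,\qquad q^2=\langle X\Phi g'',g''\rangle.$$
We have $\phi(s)^2\le s\phi(s)$ for all $s$, and $|\phi(s)|=w^2$ for $|s|>w$. Therefore
$$\|\Phi g'\|\le p,\qquad\|\Phi g''\|\le\sqrt w\,q,\qquad\|g''\|\le w^{-3/2}q,$$
and $|\langle\Phi g',g'\rangle|=|\langle\Phi g'',g''\rangle|\le q^2/w$. Now expand
$$U:=\langle\Phi g^+,g^+\rangle=\langle\Phi(A^2-\rho^2)g,g\rangle-2\langle HA\Phi g,e\rangle+\langle\Phi He,He\rangle.$$

Since $A^2-\rho^2=-X(2\rho-X)$ and $X\preceq\rho I$, the first term is at most $-(2\rho-w)p^2-\rho q^2$. The third term is at most $w^2\epsilon^2$. For the second term, the function $h(1-h)$ is $1$-Lipschitz on $[0,1]$, so
$$\|HA\Phi g-\lambda\rho\,\Phi g'\|\le wp+\sqrt w\,q.$$
By (5), applied to $\Phi g'$ and $g'$,
$$|\langle\Phi g',e\rangle|\le\epsilon\langle|\Phi g'|,|g'|+|g''|\rangle\le\epsilon\big[(\theta+\eta)p+q^2/w+w^{-3/2}pq\big].$$
For small $\epsilon$, we have $2\epsilon(q^2/w+w^{-3/2}pq)\le w(p^2+q^2)$. Combining these bounds gives
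$$U\le-(\rho-w)(2p^2+q^2)+2\epsilon(Bp+\sqrt w\,q)+w^2\epsilon^2\le\epsilon^2\Theta,\tag{8}$$
where the last inequality follows by maximizing over $p$ and $q$.

**Case 1: $p^2+q^2\le w^6$.** For $|s|>w^2/2$ we have $s\phi(s)\ge w^4/4$. So the part of $g$ outside $V(\lambda,w^2/2)$ has norm at most $2w$. For small $\epsilon$, the part of $g^+$ inside this window has norm at least
$$(\rho-w^2/2)(1-2w)-\epsilon\ge\rho-3w.$$
Let $\Delta=\epsilon^2(\Gamma(\lambda)+\chi)$, which is at most $w^2/2$ for small $\epsilon$. Then $\phi(s-\Delta)=\phi(s)-\Delta$ for $|s|\le w^2/2$, and $\phi(s-\Delta)\le\phi(s)$ elsewhere. By (7) and (8),
$$\langle\phi(X-\Delta)g^+,g^+\rangle\le\epsilon^2\Theta-\Delta(\rho-3w)^2\le0.$$
This proves (a).

**Case 2: $p^2+q^2>w^6$.** For small $\epsilon$, the first inequality in (8) gives $U\le-\zeta w^6/2$. Since $\|\Phi\|\le w^2$, we get $\|g^+\|^2\ge\zeta w^4/2$. Since $\|g^+\|\le2$, we get $Q_{g^+}(\lambda)\le-c_1$ with $c_1=\zeta w^6/8$. The Lipschitz property gives $Q_{g^+}(\lambda-c_1)\le0$. This proves (b). ∎

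### A.3 Proof of Lemma 4.3

Put $w=w_\eta$. Here "small" means below a threshold that depends only on $\eta$, and we assume $\delta\le w/4$. Take $\bar g_t$ and $\bar e_t$ from (4). We seek controls $e_t=\bar e_t+\xi_t$, and use the norm $\|\xi\|_*=\max_t\|\xi_t\|/m_{t-1}$. Write $\xi_{t,j}=\langle\xi_t,v_j\rangle$ and $a_j=1-h_j$. Let $\Pi_t$ project onto $V_t=V(\lambda_t,w)$.

**Step 1: Cancel the leakage.** Let
$$O_j=\{s:|h_j-\lambda_s|>w\},\qquad t_j=\min\{t:\lambda_t\ge h_j\}.$$
Thus $O_j$ is the set of times at which mode $j$ is outside the window, and $t_j$ is the time at which the center passes it. The assumptions on $\lambda_1$ and on the increments give $0\le\lambda_{t_j}-h_j\le w/4$. Define $E$-valued sequences by
$$(\mathcal R\xi)_{t,j}=-\mathbf 1_{t=t_j}\sum_{s\in O_j}a_j^{t-s}\xi_{s,j},$$
$$(\mathcal Y\xi)_{t,j}=\begin{cases}-h_j\sum_{s\in O_j,\,s\le t}a_j^{t-s}\xi_{s,j},&t<t_j,\\[2pt] \phantom{-}h_j\sum_{s\in O_j,\,s>t}a_j^{t-s}\xi_{s,j},&t\ge t_j.\end{cases}$$
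Negative powers occur only when $a_j>w$, and $0^0=1$. We have $(\mathcal R\xi)_t\in V_t$ and $(\mathcal Y\xi)_0=(\mathcal Y\xi)_T=0$.

Suppose that $\Pi_t\xi_t=(\mathcal R\xi)_t$ for all $t$. Then $\xi_{s,j}=0$ unless $s\in O_j\cup\{t_j\}$. Substituting into $g_t-\bar g_t=-\sum_{s\le t}A^{t-s}H\xi_s$ gives
$$g_t=\bar g_t+(\mathcal Y\xi)_t.\tag{9}$$

**Step 2: Bound the two operators.** With $\varrho=\frac8w(1-\frac w4)^{\lfloor w/(4\delta)\rfloor}$, we claim that
$$\|(\mathcal Y\xi)_t\|\le\frac{17}{w^2}\,m_t\|\xi\|_*,\qquad\|(\mathcal R\xi)_t\|\le\varrho\,m_{t-1}\|\xi\|_*.\tag{10}$$
Both operators act diagonally in the eigenbasis. It therefore suffices to bound the coefficient of each $\xi_{s,j}/m_{s-1}$ uniformly in $j$ and to sum over $s$. For $r<T$, let
$$q_{r,j}=\frac{\min(a_j,1-\lambda_r)}{\max(a_j,1-\lambda_r)}\le1-|h_j-\lambda_r|.$$
Fix $t$. Call an index $r$ *far* if $|\lambda_r-\lambda_t|>w/2$, and *near* otherwise. Let $n(s)$ count the indices strictly between $s$ and $t$ that have the same type as $s$. For each type and each side of $t$, the map $s\mapsto n(s)$ is injective.

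Consider $(\mathcal Y\xi)_{t,j}/m_t$ with $1\le t<T$. In the two cases of the definition, the coefficient has absolute value
$$\frac{h_j}{1-\lambda_s}\prod_{r=s+1}^{t}q_{r,j}\qquad\text{or}\qquad\frac{h_j}{a_j}\prod_{r=t+1}^{s-1}q_{r,j}.$$
Both prefactors are at most $1/w$, because $s\in O_j$. In both cases $\lambda_t$ lies between $\lambda_s$ and $h_j$. If $s$ is near, then $|h_j-\lambda_r|\ge|h_j-\lambda_t|>w/2$ for every intermediate $r$. If $s$ is far, then $|h_j-\lambda_r|\ge|\lambda_t-\lambda_r|>w/2$ for every far intermediate $r$. The coefficient is thus at most $w^{-1}(1-w/4)^{n(s)}$. The sum over $s$ is at most $w^{-1}(1+16/w)\le17/w^2$.

Next consider $(\mathcal R\xi)_{t,j}/m_{t-1}$ with $t=t_j$. The coefficient has absolute value $\prod_{r=\min(s,t)}^{\max(s,t)-1}q_{r,j}$. Since $|h_j-\lambda_t|\le w/4$, every far $r$ has $q_{r,j}\le1-w/4$. Also, $s\in O_j$ forces $|\lambda_s-\lambda_t|>3w/4$. Hence $s$ is far and $n(s)\ge\lfloor w/(4\delta)\rfloor$. Summing two geometric tails proves (10).

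**Step 3: Impose the entrywise constraint.** For $\|\xi\|_*\le3\epsilon$, define
$$G_t(\xi)=\bar g_{t-1}+(\mathcal Y\xi)_{t-1},\qquad k_t(\xi)=\Pi_t\bar e_t+(\mathcal R\xi)_t,$$
$$\mathcal B_t(\xi)=\{e:|e|\le\epsilon|G_t(\xi)|\},\qquad\mathcal K_t(\xi)=\{e\in\mathcal B_t(\xi):\Pi_te=k_t(\xi)\}.$$
By (9), it suffices to find $\xi$ with $\bar e_t+\xi_t\in\mathcal K_t(\xi)$ for all $t$.

Fix $t$ and measure vectors in units of $m_{t-1}$. We have $\|u_{t-1}-\Pi_tu_{t-1}\|\le\delta/w$ by the chain property, and $\|G_t-u_{t-1}\|\le51\epsilon/w^2$ by (10). Together with (5), this shows that for small $\epsilon$ and every unit $v\in V_t$,
$$\|G_t\|\le2,\qquad\langle|v|,|G_t|\rangle\ge\theta-2\eta,\qquad\|k_t\|\le\delta+3\epsilon\varrho\le(\theta-3\eta)\epsilon.$$
The compact convex set $\Pi_t\mathcal B_t(\xi)$ has support function $\epsilon\langle|v|,|G_t|\rangle$ on $V_t$. Consequently,
$$\Pi_t\mathcal B_t(\xi)\text{ contains the ball in }V_t\text{ of radius }\eta\epsilon\text{ about }k_t(\xi).\tag{11}$$
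In particular, $\mathcal K_t(\xi)$ is nonempty. All its points lie within $3\epsilon$ of $\bar e_t$.

**Step 4: Iterate.** Let $e\in\mathcal K_t(\xi)$, $\|\xi'\|_*\le3\epsilon$ and $\Delta=\|\xi-\xi'\|_*$. Clip $e$ entrywise to obtain $e'\in\mathcal B_t(\xi')$. By (10), $\|e-e'\|\le17\epsilon\Delta/w^2$. The residual $r=k_t(\xi')-\Pi_te'$ then satisfies $\|r\|\le(\varrho+17\epsilon/w^2)\Delta$.

If $r\ne0$, then (11) gives $e''\in\mathcal B_t(\xi')$ with $\Pi_te''=k_t(\xi')+\eta\epsilon\,r/\|r\|$. For $\alpha=\|r\|/(\|r\|+\eta\epsilon)$, the point $(1-\alpha)e'+\alpha e''$ lies in $\mathcal K_t(\xi')$. Its distance from $e'$ is at most $4\epsilon\alpha\le4\|r\|/\eta$. Thus, for small $\epsilon$,
$$\operatorname{dist}(e,\mathcal K_t(\xi'))\le(1+4/\eta)(\varrho+17\epsilon/w^2)\Delta\le\Delta/2.$$

Start from $\xi^0=0$. Let $\bar e_t+\xi_t^{i+1}$ be the Euclidean projection of $\bar e_t+\xi_t^i$ onto $\mathcal K_t(\xi^i)$. All iterates satisfy $\|\xi^i\|_*\le3\epsilon$, and
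$$\|\xi^{i+1}-\xi^i\|_*\le\tfrac12\|\xi^i-\xi^{i-1}\|_*.$$
The constraints are closed, so the limit is the required $\xi$. Finally, (9) and (10) give $\|g_t\|\le2m_t$. ∎

### A.4 Proof of Theorem 4.4

**Lower bounds.** Fix $\tau<\tau_*$ and $\zeta>0$ with $\Lambda(\tau)<1-2\zeta$. Let $\Lambda_\chi$ solve $\Lambda_\chi'=\Gamma(\Lambda_\chi)+\chi$ with $\Lambda_\chi(0)=\mu+\chi$. Take $\chi<\zeta$ so small that $\Lambda_\chi(\tau)<1-3\zeta/2$, and apply Lemma 4.2.

Let $t_1=\lceil6/\chi\rceil$. Every $\epsilon$-schedule satisfies
$$\|g_{t_1}-A^{t_1}g_0\|\le((1+\epsilon)^{t_1}-1)\|g_0\|.$$
By Lemma A.1(ii), for small $\epsilon$ we have w.h.p. $\|g_{t_1}\|\ge\frac c2\|g_0\|$ and $\|(H-\mu)g_{t_1}\|\le2\|g_{t_1}\|/t_1$. By Chebyshev's inequality, at least half of the spectral mass of $g_{t_1}$ lies at or below $\mu+\chi/2$. Hence $\ell(g_{t_1})\le\mu+\chi/2+w^2\le\mu+\chi$.

Let $T=\lfloor\tau/\epsilon^2\rfloor$, $\bar\lambda_{t_1}=\mu+\chi$, and $\bar\lambda_{t+1}=\bar\lambda_t+\epsilon^2(\Gamma(\bar\lambda_t)+\chi)$. This is Euler's scheme for $\Lambda_\chi$, so $\bar\lambda_T\le1-\zeta$ for small $\epsilon$. Let $n_t$ count the steps of type (b) between times $t_1$ and $t$. Since $\Gamma$ is increasing, induction gives
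$$g_t\ne0,\qquad\ell(g_t)\le\bar\lambda_t-c_1n_t\qquad(t_1\le t\le T).$$
Thus $T_\epsilon>T$ and $n_T\le1/c_1$. Multiplying the norm bounds of Lemma 4.2 gives
$$\ln\frac{\|g_T\|}{\|g_0\|}\ge\sum_{t=t_1}^{T-1}\ln(1-\bar\lambda_t-\chi)-O(1),$$
uniformly in $\epsilon$ and in the schedule. After multiplication by $\epsilon^2$, the right side tends to $\int_0^\tau\ln(1-\Lambda_\chi(s)-\chi)\,ds$. Letting $\chi\to0$ proves the lower bound on the loss. Since $\tau<\tau_*$ was arbitrary, the lower bound on the horizon follows too.

**Upper bounds.** Fix small $\eta,\zeta>0$ and put $\delta=(\theta-4\eta)\epsilon$. Run GD for $t_0=\lceil4\kappa/\delta\rceil$ steps, and let $u=g_{t_0}/\|g_{t_0}\|$. W.h.p. $h_1\ge\mu/2$, so Lemma A.1(ii) gives $\omega_\mu(u)\le2\kappa/t_0\le\delta/2$.

Concatenate three chains, negating all vectors of a chain where necessary:

1. the chain of Lemma 5.1 from $u$, with centers running from $\mu$ to $\mu+\zeta$;
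2. the chain of Lemma 5.2;
3. the chain of Lemma 5.1 with centers running from $\lambda_{n+1}$ to $1$.

The result is a complete $\delta$-chain. Its first center $\mu$ is at most $h_1+w_\eta/4$ w.h.p. Since (2) is invariant under scaling, Lemma 4.3 applies.

The GD phase and the first and third chains take at most $(C_\kappa\zeta+o(1))/\epsilon^2$ steps in total, where $C_\kappa$ depends only on $\kappa$. In the second chain,
$$\lambda_{t+1}-\lambda_t=\epsilon^2\big(\alpha_\eta\Gamma(\lambda_t)+O(\epsilon^2)\big),\qquad\alpha_\eta=(1-\eta)^2(1-4\eta/\theta)^2.$$
Therefore $\epsilon^2n\to\alpha_\eta^{-1}\int_{\mu+\zeta}^{1-\zeta}d\lambda/\Gamma(\lambda)$, and w.h.p.
$$\epsilon^2T_\epsilon\le\tau_*/\alpha_\eta+C_\kappa\zeta+o(1).$$

Now fix $\tau<\tau_*$. For small $\zeta$, time $\lfloor\tau/\epsilon^2\rfloor$ falls inside the second chain, after at least $(\tau-C_\kappa\zeta-o(1))/\epsilon^2$ of its steps. Its centers converge to the solution of $\lambda'=\alpha_\eta\Gamma(\lambda)$ started at $\mu+\zeta$. At time $s$, this solution is at least $\Lambda(\alpha_\eta s)$. The norm bound in Lemma 4.3 gives, w.h.p.,
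$$\epsilon^2\ln F_\epsilon(\lfloor\tau/\epsilon^2\rfloor)\le2\int_0^{\tau-C_\kappa\zeta}\ln(1-\Lambda(\alpha_\eta s))\,ds+o(1).$$
Letting $\eta,\zeta\to0$ proves both upper bounds. ∎

### A.5 Proof of Theorem 4.5

For the lower bound, let $y$ be a left singular vector for the smallest singular value of $M$. Then $\beta\|x^*\|^2/\|y\|^2=1/h_1\to\kappa$. Apply Proposition 3.1 and note that $(\kappa-9)/4\ge\kappa/40$.

For the upper bound, fix $\eta=1/10$ and $w=w_\eta$. Since $T_\epsilon$ is nonincreasing in $\epsilon$ and $\epsilon_0$ is now universal, we may assume $\epsilon\le\epsilon_0$. Put $\delta=(\theta-0.4)\epsilon\ge\epsilon/5$. We work on the events of Lemmas 4.1, 5.1 and A.1(i), together with $\mu/2\le h_1\le1/9$. None of these events involves $y$. Begin with one GD step, and suppose the resulting gradient $g$ is nonzero.

**Step 1: Excite the slow modes.** Let $\Pi$ be the projector of Lemma A.1(i). Take $e_i=\pm\epsilon g_i$ with independent uniform signs. Then
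$$\mathbb E\|\Pi g^+\|^2\ge\epsilon^2\sum_ig_i^2(H^2\Pi)_{ii}\ge c_w\epsilon^2h_1^2\|g\|^2.$$
Fix signs that attain this bound. Since $\|g^+\|\le2\|g\|$, the range of $\Pi$ carries a fraction at least $a=c_w\epsilon^2h_1^2/4$ of $\|g^+\|^2$. The same holds for $z=H^{-1}g^+$, because $H^{-1}$ is largest on that range.

**Step 2: Descend to the bottom of the spectrum.** Comparing the modes above $h_1+3w/16$ with those in the range of $\Pi$ gives
$$R(A^nz)\le h_1+\tfrac{3w}{16}+a^{-1}(1-\tfrac w{16})^{2n}.$$
So $O(\ln(\kappa/\epsilon))$ GD steps bring $R$ below $h_1+w/4$.

**Step 3: Concentrate.** Continue with GD, and use the notation of Lemma A.2. Since $\|Az\|^2\le1-r$, that lemma with $e=0$ gives $R(Az)\le r-\|s\|^2$. Moreover,
$$\omega_r(g/\|g\|)=\|s\|/\|Hz\|\le\|s\|/r.$$
While this spread exceeds $0.6\delta$, each step increases $1/R$ by at least $0.36\delta^2$. As $1/R\le2\kappa$, after $O(\kappa/\delta^2)$ steps we have $\omega_r(g/\|g\|)\le0.6\delta$ with $r\in[h_1,h_1+w/4]$.

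Lemma 5.1 now gives a complete chain of length $O(\kappa/\delta^2)$ starting from $g/\|g\|$. Lemma 4.3 turns it into a terminating schedule. All implied constants are universal. ∎

## B Details for the Construction

### B.1 Proof of Lemma 5.1

First let $\lambda'=\lambda$, and choose the sign of $u'$ so that $\langle u,u'\rangle\ge0$. For $s\in[0,1]$, put $p(s)=(1-s)u+su'$ and $\hat p=p/\|p\|$. Then $\|p\|\ge1/\sqrt2$ and $\|p'\|\le\sqrt2$. Hence $\omega_\lambda(\hat p)\le0.6\sqrt2\,\delta<0.85\delta$.

The spread bounds also give $\|H^{-1}u\|,\|H^{-1}u'\|\le1.6/\lambda$. Therefore
$$\|H^{-1}\hat p'\|\le\frac{\|H^{-1}p'\|}{\|p\|}+\frac{\|H^{-1}p\|\,\|p'\|}{\|p\|^2}\le\frac{10}\lambda.$$
Take $u_t=\hat p(t/n)$ with $n=\lceil70/(\lambda\delta)\rceil\le71/(\lambda\delta)$. The left side of (3) is at most $0.85\delta+\delta/7<\delta$. We call this chain a *rotation at $\lambda$*.

For $\lambda<\lambda'$, let $\nu_k=\min(\lambda(1+\delta/4)^k,\lambda')$, and let $K$ be the first index with $\nu_K=\lambda'$. W.h.p., every $\nu\in[\min(\mu,h_1),1]$ has an eigenvalue $h$ with $|1-\nu/h|\le\delta/10$. For $k<K$, choose such an eigenvector $v^{(k)}$ for $\nu_k$. Its spread is at most $0.6\delta$ at both $\nu_k$ and $\nu_{k+1}$.

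Join $u,v^{(0)},\dots,v^{(K-1)},u'$, up to signs, by rotations at $\nu_0,\dots,\nu_K$. For $1\le k<K$ we have $1/\nu_k=\frac4\delta(1/\nu_{k-1}-1/\nu_k)$. The total length is therefore at most
$$\frac{71}\delta\Big[\frac2\lambda+\frac4\delta\Big(\frac1\lambda-\frac1{\lambda'}\Big)\Big].\qquad∎$$

### B.2 Proof of Lemma 5.2

The function $\psi_0(s)=(2\pi)^{-1/4}e^{-s^2/4}$ satisfies $\|\psi_0\|=\|s\psi_0\|=1$ and $\|s\psi_0-2\psi_0'\|=2$ in $L^2(\mathbb R)$. Cutting it off and normalizing gives $\psi\in C_c^\infty(\mathbb R)$ with
$$\|\psi\|=1,\qquad\|s\psi\|<1.1,\qquad\|s\psi-2\psi'\|<\frac2{1-\eta}.$$
For $1\le t\le n+1$, let $\varphi_{t-1}(h)=\sigma^{-1/2}\psi(\sigma^{-1}\ln(h/\lambda_t))$. For small $\delta$, these functions are supported in $(\mu,1)$ and have unit norm in $L^2(dh/h)$.

The substitution $h=\lambda_te^{\sigma s}$ induces an isometry onto $L^2(ds)$. It sends $\varphi_{t-1}$ to $\psi(s)$ and $\varphi_t$ to $\psi(s-2\sigma\lambda_t/(1-\lambda_t))$. Taylor expansion gives, uniformly in $t$ and for small $\delta$,
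$$\|(1-\lambda_t/h)\varphi_{t-1}\|=\sigma\|s\psi\|+O(\sigma^2)<0.6\delta,$$
$$\Big\|(1-\lambda_t/h)\varphi_{t-1}+\frac{1-\lambda_t}h(\varphi_t-\varphi_{t-1})\Big\|=\sigma\|s\psi-2\psi'\|+O(\sigma^2)<\delta.$$
The increments of the centers are $O(\sigma^2)$, and hence at most $\delta$.

To transfer these functions to $E$, define
$$J\varphi=\sum_{j<b}\varphi(h_j)\sqrt{\ln(h_{j+1}/h_j)}\;v_j.$$
Then $H^{-1}J\varphi=J(\varphi/h)$. For continuous $\varphi$ supported in $(\mu,1)$, the number $\|J\varphi\|^2$ is a Riemann sum that converges in probability to $\int\varphi^2\,dh/h$. The strict inequalities above are finitely many and do not depend on $d$. So they hold w.h.p. for $u_t=J\varphi_t/\|J\varphi_t\|$. ∎

### B.3 Proof of Proposition 5.3

Put $c=M^\top y/\beta$ and $g(x)=Hx-c$. After absorbing $\beta$ into the first layer, the NN's inputs at $x$ are the planar vectors $(x_i,g_i(x))$. Call a list of planar vectors *separated* if all their entries are nonzero and no two vectors are parallel.

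**Step 1: The inputs at $x_1=c$ are separated.** Let $M_i$ be the columns of $M$, and let $K=MM^\top/\beta$. Up to the factor $1/\beta$, input $i$ is $(\langle M_i,y\rangle,\langle KM_i-M_i,y\rangle)$. Both entries are nonzero linear forms in $y$. The determinant of inputs $i\ne j$ is
$$\langle M_i,y\rangle\langle KM_j,y\rangle-\langle M_j,y\rangle\langle KM_i,y\rangle.$$
If this vanished identically, unique factorization would make $M_i$ parallel to $M_j$ or to $KM_i$. Both are excluded, so the inputs are separated for almost every $y$.

**Step 2: Later inputs can be separated.** Suppose the inputs at $x_1,\dots,x_{t-1}$ are separated. Then $P_t\mapsto x_t$ is an affine bijection. Separation can fail at $x_t=x$ only if one of the following polynomials in $x$ vanishes:

- $x_i$ or $g_i(x)$;
- $x_ig_j(x)-x_jg_i(x)$ with $i\ne j$, whose linear part is $c_ix_j-c_jx_i$;
- $a'x_i-a\,g_i(x)$ for an earlier input $(a,a')$, whose constant term is $ac_i$.

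None of these is identically zero, since every $c_i\ne0$. So we can choose $P_t\in(1-\epsilon,1+\epsilon)^d$ arbitrarily close to the given value while keeping the inputs separated.

**Step 3: Interpolate.** For an input of slope $k$, consider the following three-neuron function of $(x,g)\in\mathbb R^2$:
$$(g-kx+\rho x)_+-2(g-kx)_++(g-kx-\rho x)_+=(\rho|x|-|g-kx|)_+.$$
For small $\rho>0$, it is positive at that input and zero at all the others. A linear combination of these functions therefore produces the required logits at $x_1,\dots,x_{T-1}$. It vanishes on the line $x=0$, so $P_1=\mathbf 1$. By induction on $t$, this network generates the perturbed schedule. ∎

## C Discussion

**Scope of the guarantees.** The schedules depend on the training instance, and our construction uses its eigendecomposition. The results concern attainable training loss. They give neither a faster linear solver nor a guarantee on unseen problems. Whether gradient-based training finds these schedules remains open, and we report no experiments.

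**The full step-size range.** For $\epsilon=1$, Theorem 4.5 gives the order $\kappa$ for the worst right-hand side. For Gaussian $y$, the ratio in Proposition 3.1 tends to $\sqrt\kappa$. In that case our bounds leave the dependence on $\kappa$ between $\sqrt\kappa$ and $\kappa$.

**Choice of preconditioner.** Suppose $\operatorname{diag}(P_t)$ is replaced by any symmetric matrix with spectrum in $[1-\epsilon,1+\epsilon]$. The constraint in (2) becomes $\|e_t\|\le\epsilon\|g_{t-1}\|$. Every $\epsilon$-chain is then a trajectory, and Cauchy–Schwarz replaces (5) in the proof of Lemma 4.2. Theorem 4.4 therefore holds with $\theta=1$, and the constant $\pi^2/2$ becomes $2$. Asymptotically, using $d$ step sizes in place of a full matrix lengthens the horizon by exactly the factor $\pi^2/4$.
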